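# An Entropy Budget for Self-Improving Loops: Concentration, Stability and No Regret without a Utility Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that reweights an archive of programs at a constant rate has no worst-case guarantee, because its own feedback can hold the archive at a tie and keep the weights moving forever. We prove that such feedback has a price in entropy. When the components of a loop update in turn, the expected total movement of a noisy Gibbs archive, its regret, and its cumulative weight outside the leading program are all $O(\sqrt{TB_T})$. The budget $B_T$ is $O(N\log T)$ for $N$ state variables, plus the total volume contraction of the other updates. No utility gap, convexity or decaying archive rate is needed, and both parts of the budget are necessary.

For the PRAXIS model, this derives sublinear objective drift from the update rules. In every finite game, it gives $O(\sqrt{T\log T})$ regret to sequential exponential weights at any constant rates, and to sequential fictitious play, under arbitrarily small payoff noise. In zero-sum games, noise restores Karlin's conjectured rate $T^{-1/2}$ for ordinary fictitious play, up to a factor $\sqrt{\log T}$ in general and without that factor when the equilibrium is unique.

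## 1 Introduction

Self-improving systems score candidate programs on noisy data and shift weight toward those that do well. The weights change the learner, the learner changes the data selection, and both change the next scores. PRAXIS [1] models this as a Generator–Learner–Archive loop. Its guarantees are conditional: the objective drifts little *if* the archive weights move little, and a program is suppressed *if* a fixed comparator keeps a utility advantage. Both conditions are outcomes of the loop, and [1] leaves a closed-loop theory open.

Some structure is needed, since feedback that penalizes the current leader forces linear movement and linear regret even in the presence of noise. Our starting point is that holding noisy scores at a tie requires removing the entropy that the noise injects. The rest of the system can store this entropy in its state or discard it by contracting volume. Both capacities can be bounded from the update rules, without knowing where the dynamics go.

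We establish: i) a closed-loop bound on archive movement, concentration and regret, which bounds the cumulative objective drift of PRAXIS; ii) no-regret guarantees for noisy constant-rate learning in all finite games, and Karlin's rate for noisy fictitious play; iii) lower bounds showing that the dependence on contraction is tight, that the dependence on dimension and horizon is tight up to a logarithm, and that the order of updates matters. Earlier work is discussed in Appendix A.

## 2 Preliminaries

An archive of $m\ge2$ programs has scores $s\in\mathbb R^m$. At rate $\eta\in(0,\infty)$ its weights and potential are
$$w^\eta_j(s)=\frac{e^{\eta s_j}}{\sum_i e^{\eta s_i}},\qquad \Phi_\eta(s)=\frac1\eta\log\sum_i e^{\eta s_i}.$$
We also allow the greedy rate $\eta=\infty$. Then $w^\infty(s)$ puts all weight on the first maximal coordinate, $\Phi_\infty(s)=\max_j s_j$, and $1/\eta=0$. In every case $w^\eta(s)$ is a subgradient of the convex function $\Phi_\eta$. Throughout,
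$$b=\min\{\eta,1\},\qquad \chi(s)=1-\|w^b(s)\|_2^2,\qquad \operatorname{osc}(v)=\max_jv_j-\min_jv_j .$$
We write $h$ for differential entropy, $|E|$ for Lebesgue measure, and $\|\cdot\|_*$ for the nuclear norm. Total variation is normalized so that Pinsker's inequality reads $\mathrm{TV}^2\le\mathrm{KL}/2$.

**Definition 2.1 (Dissipation).** A Markov kernel $P$ on a Euclidean space has *dissipation at most* $D\ge0$ if
$$\int P(z,E)\,dz\le e^D|E|\quad\text{for every Borel set }E.$$

Dissipation bounds add under composition. For a kernel that changes one block of coordinates, Fubini's theorem lets us check the bound with the other blocks fixed. In particular, adding to one block a random vector whose law depends only on the *other* blocks has zero dissipation.

## 3 Problem Formulation

The state is $z_t=(s_t,r_t)\in\mathbb R^N$, where $r_t$ contains everything outside the archive. Put $w_t=w^\eta(s_t)$. Round $t=0,1,\dots$ has two steps, each using fresh randomness.

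1. **Archive step.** Draw utilities $U_t\in[-\frac12,\frac12]^m$ from a law $Q_t(\cdot\mid r_t)$ and set $s_{t+1}=s_t+U_t$.
2. **Response.** Pass from $(s_{t+1},r_t)$ to $(s_{t+1},r_{t+1})$ by a kernel with dissipation at most $D_t$.

The dependence of $Q_t$ on $r_t$ is only required to be measurable.

**Definition 3.1 (Pairwise noise).** Let $V=U-U'$, where $U,U'$ are independent draws from $Q_t(\cdot\mid r)$. The *noise condition* holds if, for all $t$ and $r$,
$$\mathbb E|V_i-V_j|\ge\sigma>0\quad(i\ne j),\qquad \mathbb E\operatorname{osc}(V)^2\le\nu^2 .$$
We put $\Lambda=\nu/\sigma^2$.

One can always take $\nu=2$. The noise may be discrete, state dependent and correlated across programs. For independent additive noise uniform on $[-\varepsilon,\varepsilon]$, we can take $\sigma=\varepsilon/2$ and $\nu=4\varepsilon$, so $\Lambda=16/\varepsilon$.

**Definition 3.2 (Entropy budget).** Suppose that $z_0$ has a density bounded by $\rho^{-N}$ and that $\mathbb E\|z_t\|_2^2\le NR^2$ for $t\le T$. The *budget* is
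$$B_T=N\log\frac{5R}{\rho}+\sum_{t<T}D_t .$$

Any small uniform perturbation of the initial state supplies the density. If the initial state and the increments are bounded, the first term is $O(N\log T)$.

We seek bounds on the total movement and the regret,
$$\mathrm{Mov}_T=\sum_{t<T}\|w_{t+1}-w_t\|_1,\qquad \mathrm{Reg}_T=\max_j\sum_{t<T}U_{t,j}-\sum_{t<T}\langle w_t,U_t\rangle .$$

## 4 Solution Approach

We place PRAXIS in this model by bounding the dissipation of each component. Here $r=(\theta,\phi)$, where $\theta$ holds the Learner's parameters and $q=\operatorname{softmax}(\phi)$ is the Generator's distribution over $n\ge2$ universes.

### 4.1 Sampling and Estimation

The Archive, Learner and Generator update in that order. Each draws its own minibatch and reads the latest state of the others. In [1] the minibatch is shared, and post-update evaluation is prescribed only for the Generator. Proposition 5.3 gives a weaker bound that also covers that arrangement.

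### 4.2 Learner Update

The Learner takes the step $\theta'=\theta-\alpha_t g(\theta;s,\phi,\omega)$, where the law of the minibatch $\omega$ does not depend on $\theta$. We assume that $g$ is bounded and $C^1$ in $\theta$, with
$$\alpha_t\|\partial_\theta g\|_{\rm op}\le\tfrac12,\qquad \|\partial_\theta g\|_*\le H .$$
The field $g$ need not be a gradient, so smooth stop-gradient targets are allowed.

### 4.3 Archive Update

The fitness-minus-blame utilities of [1] lie in $[-\gamma,1]$, and their law depends only on $(\theta,q)$. After centering and rescaling they define an archive step with $\eta=(1+\gamma)\beta\eta_p$, in the notation of [1].

For an i.i.d. batch of fixed size, the noise condition holds if, for each pair of programs, the probability that exactly one is correct stays bounded away from $0$ and $1$. Indeed, the per-example utility difference has magnitude at least $1$ on that event and vanishes otherwise. Jensen's inequality, conditional on one example from each batch, then gives $\sigma>0$.

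### 4.4 Generator Update

Fix a prior $\pi_0$ of full support and put $L=\log(1/\min_u\pi_0(u))$.

The *sampled Generator* is the gradient rule of [1]. It draws $u_1,\dots,u_K\sim q$ independently and observes advantages $a_k\in[-1,1]$, whose joint law given these universes does not depend on $\phi$. It sets
$$\phi'=\phi+\eta_{\phi,t}\Big(\frac1K\sum_k a_k(e_{u_k}-q)-\frac1{\eta_2}\nabla_\phi\mathrm{KL}(q\Vert\pi_0)\Big).$$
We assume $\zeta_t:=\eta_{\phi,t}(2+14L/\eta_2)\le\frac12$.

The *proximal Generator* observes rewards $Y\in[-\frac12,\frac12]^n$ for all universes, with a law that does not depend on $\phi$. It maximizes $\langle q',Y\rangle-\mathrm{KL}(q'\Vert q)/\eta_1-\mathrm{KL}(q'\Vert\pi_0)/\eta_2$ by setting
$$\phi'=\frac{Y+\phi/\eta_1+(\log\pi_0)/\eta_2}{1/\eta_1+1/\eta_2}.$$

**Lemma 4.1 (Dissipation of the components).** The Learner, the sampled Generator and the proximal Generator have dissipation at most $2H\alpha_t$, $(K+2)\zeta_t$ and $n\log(1+\eta_1/\eta_2)$, respectively. The sampled Generator satisfies $\mathrm{KL}(q'\Vert q)\le\zeta_t^2/8$, so a trust region of at least that radius never rejects its update.

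## 5 Theoretical Analysis of Closed-Loop Dynamics

We state the general bound in Section 5.1, apply it to PRAXIS in Section 5.2, and turn to games in Section 5.3. All proofs are in Appendix B.

### 5.1 Archive concentration and stability without a utility advantage

**Theorem 5.1 (Closed-loop bound).** Under the noise condition, for every $\eta\in(0,\infty]$ and $T\ge1$,
$$\mathbb E\sum_{t<T}\big(1-\max_jw_{t,j}\big)\le\frac{23\Lambda}{b}\sqrt{TB_T},$$
$$\mathbb E\,\mathrm{Mov}_T\le184\Lambda\sqrt{TB_T},$$
$$\mathbb E\,\mathrm{Reg}_T\le92\Lambda\sqrt{TB_T}+\frac{\log m}{\eta}+\mathbb E\operatorname{osc}(s_0).$$
For $\eta\le1$, even without the noise condition,
$$\mathbb E\sum_{t<T}\sum_{i,j}w_{t,i}w_{t,j}\operatorname{Var}(U_{t,i}-U_{t,j}\mid r_t)\le\frac{12}{\eta}\sqrt{TB_T}.$$

**Interpretation.** If $B_T=o(T)$, then in most rounds the archive puts almost all its weight on one program, although that program may change over time. This holds even when no program is better than another and the feedback works against every leader. Long-run concentration is therefore not evidence of a utility advantage.

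Conversely, suppose the state grows at most polynomially. Keeping an average weight $c$ outside the leader then requires average dissipation at least $(cb/23\Lambda)^2$. The last inequality covers programs that behave alike: weight can stay spread only among programs whose utilities fluctuate together.

### 5.2 Cumulative objective drift

Let $F_t$ be the Learner's objective under $(q_t,w_t)$ and let $\delta_t=\sup_\theta|F_{t+1}(\theta)-F_t(\theta)|$. Let $M$ bound the augmented loss and let $\lambda$ be the strength of the archive penalty. For fixed programs and gates, the drift theorem of [1] states that
$$\delta_t\le M\|q_{t+1}-q_t\|_1+\lambda\|w_{t+1}-w_t\|_1. \tag{1}$$

**Corollary 5.2 (Drift in the closed loop).** Run the loop of Section 4 with bounded step sizes, from a bounded initial state with bounded density. Assume the noise condition for the Archive.

(i) With the sampled Generator,
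$$\sum_{t<T}\mathbb E\delta_t\le\frac M2\sum_{t<T}\zeta_t+184\lambda\Lambda\sqrt{T\Big(O(N\log T)+\sum_{t<T}\big(2H\alpha_t+(K+2)\zeta_t\big)\Big)} .$$

(ii) With the proximal Generator, any constant $\eta_1$, no prior term ($\eta_2=\infty$), and rewards that satisfy the same noise condition,
$$\sum_{t<T}\mathbb E\delta_t\le184(M+\lambda)\Lambda\sqrt{T\Big(O(N\log T)+2H\sum_{t\le T}\alpha_t\Big)} .$$

**Interpretation.** In (i), cumulative drift is sublinear whenever $\alpha_t,\zeta_t\to0$, however slowly, while the archive rate stays constant. In (ii), the Generator also keeps a constant rate and needs no shrinking trust region.

Without the structure of Section 4, a bound with a worse exponent holds if the feedback is slow.

**Proposition 5.3 (Slow feedback).** Let $s_{t+1}=s_t+U_t$ be adapted to any filtration $(\mathcal F_t)$, with $U_t\in[-\frac12,\frac12]^m$. Suppose the conditional laws of $U_t$ given $\mathcal F_t$ satisfy the noise condition, and their means satisfy $\mathbb E\|\mu_{t+1}-\mu_t\|_\infty\le\Delta$ for some $\Delta\in(0,1]$. Then
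$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\mathrm{Mov}_T+b\sum_{t<T}(1-\max_jw_{t,j})\Big]=O\big(\sigma^{-2}(\Delta\log m)^{1/3}\big).$$

This allows shared batches, hard pseudo-labels and rejected Generator steps. With trust radius $\kappa$, step size $\alpha$, bounded gradients, and mean utilities that are Lipschitz in $\theta$, one has $\Delta=O(\sqrt\kappa+\alpha)$.

### 5.3 Loops without dissipation

Now let every component be a player in a finite game, with its own scores and its own rate in $(0,\infty]$. The players update in a fixed cyclic order. On its turn, a player adds to its scores an unbiased observation of its payoff vector against the others' current strategies. The observation has entries in $[-\frac12,\frac12]$, and its conditional law depends only on those strategies. Let $N$ be the sum of the players' numbers of actions.

**Theorem 5.4 (All finite games).** Suppose the initial scores lie in $[-1,1]^N$ and have density at most $\rho^{-N}$. Every player whose observations satisfy the noise condition obeys the bounds of Theorem 5.1 with
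$$B_T=N\log(10T/\rho).$$
If all players satisfy it, the time average of their joint play is a coarse correlated equilibrium up to expected error $O(\sqrt{\log T/T})$. The implied constant depends on $N$, $\rho$, the noise and the rates.

In zero-sum games the updates may also be simultaneous. Fix $A\in[-\frac14,\frac14]^{m\times n}$, rates $\eta,\eta'\in(0,\infty]$ and $\varepsilon\in(0,\frac14]$. Start from zero scores, play $w_t=w^\eta(s_t)$ and $q_t=w^{\eta'}(\phi_t)$, and update
$$s_{t+1}=s_t+Aq_t+\xi_t,\qquad \phi_{t+1}=\phi_t-A^\top w_t+\xi_t' .$$
All noise coordinates are independent and uniform on $[-\varepsilon,\varepsilon]$. For $\eta=\eta'=\infty$ this is fictitious play with noisy payoffs. If $\bar w,\bar q$ are the averages of the first $T$ strategies, put
$$\mathrm{Gap}_T=\max_i(A\bar q)_i-\min_j(A^\top\bar w)_j .$$

**Theorem 5.5 (Karlin's rate under noise).** There is an absolute constant $C$ such that, for all $T\ge2$,
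$$\mathbb E\,\mathrm{Gap}_T\le\frac C\varepsilon\sqrt{\frac{(m+n)\log(T/\varepsilon)}{T}}+\frac1T\Big(\frac{\log m}\eta+\frac{\log n}{\eta'}\Big).$$
If the equilibrium is unique, then $\mathbb E\,\mathrm{Gap}_T=O(T^{-1/2})$, with a constant depending on $A,\varepsilon,\eta,\eta'$.

**Interpretation.** Karlin [2] conjectured the rate $T^{-1/2}$ for fictitious play. Without noise the conjecture is false [3, 4]. Any fixed noise level restores the exponent $1/2$, with polynomial dependence on the size of the game. The players need not know the horizon, the noise level, or that noise is present.

## 6 Test Instances

We examine sharpness on three explicit loops. Their analysis is by proof, and we report no experiments. Every player has two actions. Its *gap* is its first score minus its second, and a gap increment $X$ means the utility vector $(X/2,-X/2)$.

**Quadratic learner.** Let $x_t$ be the archive's gap and $y_t=w_{t,1}-w_{t,2}=\tanh(\eta x_t/2)$. The two programs contribute the losses $(\theta-1)^2/2$ and $(\theta+1)^2/2$, so gradient descent reads
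$$\theta_{t+1}=\theta_t-\alpha(\theta_t-y_{t+1}).$$
The gap increment $X_t\in\{\pm1\}$ has mean $-\theta_t/2$. Thus a program loses utility as the Learner adopts its bias. The initial state is uniform on $[-1,1]^3$, and $\theta_t$ stays in $[-1,1]$.

**Opponents with memory.** Fix integers $J\ge2$ and $\ell\ge1$, and let $T=(J+1)\ell$. There is one target player and, for each $k=1,\dots,J$, one timer and two latches. All are greedy, and a timer or latch is *on* when its gap is positive. The target updates first, then the timers, then the latches.

- Timer $k$ starts with gap in $(-k\ell/T,-(k\ell-1)/T)$ and gains $1/T$ each round.
- Each latch starts with gap in $(-1,0)$. Latch $k^+$ gains $1$ if timer $k$ is on and the target's gap is positive, and gains $0$ otherwise. Latch $k^-$ does the same for a negative gap.
- The target's increment is $\pm1$. Let $k$ be the largest index whose timer is on. The mean is $-\frac12$ if $k^+$ is on and $k^-$ is off, and $+\frac12$ in the reverse case. In all other cases it is zero.

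The initial scores are independent and uniform on subintervals of $[-1,1]$ of length $1/(2T)$, placed to meet these requirements. Thus $N=6J+2$ and $\rho=1/(2T)$.

**Simultaneous players.** Put $a=\operatorname{artanh}\frac12$. Let $P$ be the polynomial of degree at most three with
$$P(\pm\tfrac12)=\mp2a,\qquad P'(\tfrac12)=4,\qquad P'(-\tfrac12)=-\tfrac43 .$$
Let $f$ be the symmetric multi-affine function of three variables with $f(y,y,y)=P(y)$. Four players update simultaneously at a large finite rate $\eta$. Writing $y_i$ for the difference of player $i$'s two weights, its gap increment is $2f(y_{-i})/\eta$ plus small independent centered uniform noise.

## 7 Results

**RQ1: Is the square root of the dissipation the right order?**

**Theorem 7.1.** For the quadratic learner with $\eta\le1$ and $\alpha\le\frac12$, both the lower and upper limits of $\mathbb E\,\mathrm{Mov}_T/T$ are $\Theta(\min\{\eta,\sqrt\alpha\})$. For fixed $\eta$, the Learner's long-run mean squared gradient tends to $1$ as $\alpha\to0$.

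The dissipation here is of order $\alpha$, so the movement bound is tight up to constants. The second statement shows that a concentrated, slowly moving archive does not make the Learner stationary, even on strongly convex objectives. This is consistent with [1], whose stationarity bound divides the drift by $\alpha$.

**RQ2: Must the dimension of the whole system appear?**

**Theorem 7.2.** Against the opponents with memory, the target has $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{NT}$ for an absolute constant $c>0$.

The target has two actions and $\Lambda=O(1)$, so the regret bound in Theorem 5.4 is tight up to $\sqrt{\log T}$.

**RQ3: Does post-update evaluation matter?**

**Theorem 7.3.** For the simultaneous players, there is a nonempty open set of initial scores from which, for every sufficiently small noise level, each player has movement and regret $\Omega(T)$ almost surely.

With sequential updates, the same game and the same noise give $O(\sqrt{T\log T})$ by Theorem 5.4.

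## 8 Conclusion and Future Work

A loop can keep a noisy archive undecided only to the extent that it stores or dissipates entropy. This gives closed-loop bounds on drift, concentration and regret, and a no-regret theorem for noisy constant-rate learning in general games.

The bounds hold in expectation and concern long horizons. The storage term grows with the Learner's dimension, so they do not by themselves explain the short runs reported in [1]. Open directions include shared minibatches at the square-root rate, growing archives, and the optimal dependence on dimension in two-player zero-sum games.

# Appendix

## A Related Work

**Archives and constant-rate weights.** The Generator–Learner–Archive model and inequality (1) come from [1]. Suppression results for fixed-rate weights, such as those in [1, 5], rest on a gap in mean utility. Devroye, Lugosi and Neu [6] obtain square-root regret and switching by following the leader of scores perturbed by independent random walks. Their opponent is oblivious, whereas ours reacts to the accumulated noise through the weights. The principle that infrequent switching gives small regret is classical [7].

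**Learning in games.** Robinson [8] proved that fictitious play converges in zero-sum games. Its gap can be of order $T^{-1/n}$ under adversarial tie-breaking [3], and of order $T^{-1/3}$ regardless of tie-breaking [4]. Square-root rates for fictitious play or constant-step gradient dynamics are known for diagonal, $2\times2$ and weighted rock–paper–scissors games [9–11]. With noisy payoffs, [12] obtains no regret using a vanishing rate.

The closest results on concentration are [13], on stochastic multiplicative weights approaching pure profiles in zero-sum games, and [14]. The latter shows, in continuous time and in every game, that each player returns infinitely often to a neighborhood of some pure strategy. For sequential discrete-time play, Theorem 5.4 bounds the expected number of rounds spent *outside* such neighborhoods by $O(\sqrt{T\log T})$, and also bounds movement and regret.

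**Volume and entropy.** Volume preservation in score space is used in [15] for continuous time and in [16] for alternating updates. Volume expansion under simultaneous zero-sum updates is studied in [17]. Deducing approximate shift invariance from small entropy increments comes from the theory of random walks [18, 19]. The removal of the logarithm in Theorem 5.5 adapts Nash's entropy–moment argument [20]. Entropy limits on feedback control appear in [21]. The step added here is Lemma B.2, which converts entropy production into a bound on the weight near ties using only pairwise noise.

## B Theory Proofs

### B.1 Proof for Section 4

**Proof of Lemma 4.1.** Fix all blocks except one, $x$, and consider an update $G_\omega(x)=x-f_\omega(x)$ with $f_\omega$ of class $C^1$. Let $\omega$ have density $p_x$ with respect to a measure independent of $x$. Suppose
$$\|\partial f_\omega\|_{\rm op}\le\tfrac12,\qquad \|\partial f_\omega\|_*\le c_1,\qquad p_x(\omega)\le e^{c_2}p_{G_\omega(x)}(\omega).$$
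Then $G_\omega$ is injective, and
$$\log\det\partial G_\omega=-\sum_{k\ge1}\frac{\operatorname{tr}[(\partial f_\omega)^k]}{k}\ge-2c_1 .$$
Changing variables for each $\omega$ gives
$$\iint p_x(\omega)\mathbf 1_E(G_\omega(x))\,dx\,d\omega\le e^{2c_1+c_2}\int_E\int p_{x'}(\omega)\,d\omega\,dx'=e^{2c_1+c_2}|E| .$$
For the Learner, take $c_1=H\alpha_t$ and $c_2=0$.

For the sampled Generator, the gradient $v$ of $\mathrm{KL}(q\Vert\pi_0)$ in $\phi$ has coordinates $v_u=q_u\big(\log(q_u/\pi_0(u))-\mathrm{KL}(q\Vert\pi_0)\big)$. Hence $\|v\|_1\le2(\log n+L)\le4L$. The Hessian is
$$\operatorname{diag}(v)-vq^\top-qv^\top+\operatorname{diag}(q)-qq^\top,$$
with nuclear norm at most $12L+1\le14L$. The advantage term has $\ell_1$ norm at most $2$, and its derivative has nuclear norm at most $1$. So $c_1=\zeta_t$ is valid, and $\operatorname{osc}(\phi'-\phi)\le\zeta_t$.

Each $q_u$ therefore changes by a factor at most $e^{\zeta_t}$. Since $p_\phi(\omega)=\prod_kq_{u_k}$, we can take $c_2=K\zeta_t$. The KL bound is Hoeffding's lemma applied to $\phi-\phi'$ under $q'$.

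The proximal update multiplies $\phi$ by $(1+\eta_1/\eta_2)^{-1}$ and adds a vector whose law does not depend on $\phi$. Its dissipation bound follows by scaling. ∎

### B.2 Proofs for Section 5.1

A kernel with dissipation at most $D$ multiplies an upper bound on a density by at most $e^D$. All states below therefore have bounded densities. They also have finite second moments, so their entropies are finite.

**Lemma B.1.** If $z'$ is obtained from $z$ by a kernel $P$ with dissipation at most $D$, then $h(z')\ge h(z)-D$.

*Proof.* Let $p,p'$ be the two densities. By Jensen's inequality,
$$h(z)-h(z')=\mathbb E\log\frac{p'(z')}{p(z)}\le\log\iint p'(z')P(z,dz')\,dz\le\log\Big(e^D\!\int p'\Big)=D .\qquad∎$$

**Lemma B.2 (Ties produce entropy).** For one archive step, put $I=h(s+U,r)-h(s,r)$. Then $I\ge0$, and under the noise condition
$$\mathbb E\chi(s)\le23\Lambda\sqrt I/b .$$
With $w=w^b(s)$, and without that condition,
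$$\mathbb E\sum_{i,j}w_iw_j\operatorname{Var}(U_i-U_j\mid r)\le12\sqrt I/b .$$

*Proof.* **Step 1: approximate shift invariance.** For a fixed vector $u$, let $P_{r,u}$ be the conditional law of $s+u$ given $r$. Let $P_r^+$ be that of $s+U$. Since $s$ and $U$ are independent given $r$,
$$I=\mathbb E\,\mathrm{KL}(P_{r,U}\Vert P_r^+)\ge0 .$$
Draw a conditionally independent copy $U'$ of $U$, and put $V=U-U'$ and $\delta=\mathrm{TV}(P_{r,U},P_{r,U'})$. The triangle inequality and Pinsker's inequality give $\mathbb E\delta^2\le2I$.

Total variation is invariant under a common translation. Hence $\mathrm{TV}(P_{r,kV},P_{r,-kV})\le2k\delta$ for every integer $k\ge1$. For fixed $V$, the function $s\mapsto\langle w^b(s),V\rangle$ takes values in an interval of length $\operatorname{osc}(V)$. Conditioning on $(r,U,U')$ and then applying Cauchy–Schwarz gives
$$\mathbb E\langle w^b(s+kV)-w^b(s-kV),V\rangle\le2k\nu\sqrt{2I}. \tag{2}$$

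**Step 2: ties are sensitive to shifts.** By convexity of $\Phi_b$, symmetry in $(i,j)$, and Jensen's inequality,
$$\begin{aligned}
\langle w^b(s+kV)-w^b(s-kV),V\rangle
&\ge\frac{\Phi_b(s+kV)+\Phi_b(s-kV)-2\Phi_b(s)}{k}\\
&=\frac1{bk}\log\sum_{i,j}w_iw_j\cosh\big(bk(V_i-V_j)\big)\\
&\ge\frac1{bk}\sum_{i\ne j}w_iw_j\log\cosh\big(bk(V_i-V_j)\big).
\end{aligned}\tag{3}$$

**Step 3: choice of $k$.** Take $k=\lceil2/(b\sigma)\rceil$. Since $b\sigma\le2$, we have $k\le4/(b\sigma)$. Use $\log\cosh x\ge|x|-\log2$ and the independence of $V$ and $s$ given $r$. The expectation of the last line of (3) is then at least $(\sigma/2)\,\mathbb E\chi(s)$. Comparing with (2) gives $\mathbb E\chi(s)\le16\sqrt2\,\Lambda\sqrt I/b$.

For the second claim, take $k=1$ and $\nu=2$. Use $\log\cosh x\ge x^2/4$ for $|x|\le2$, and $\mathbb E[(V_i-V_j)^2\mid r]=2\operatorname{Var}(U_i-U_j\mid r)$. The resulting constant is $8\sqrt2<12$. ∎

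**Lemma B.3.** If $\operatorname{osc}(u)\le1$, then
$$1-\max_jw^\eta_j(s)\le\chi(s),\qquad \|w^\eta(s+u)-w^\eta(s)\|_1\le8b\,\chi(s).$$
Along every trajectory, $\mathrm{Reg}_T\le\frac12\mathrm{Mov}_T+(\log m)/\eta+\operatorname{osc}(s_0)$.

*Proof.* Let $i$ be the first maximal coordinate of $s$. Its weight is nondecreasing in the rate, and $\|w^b\|_2^2\le w^b_i$. So $1-w^\eta_i(s)\le1-w_i^b(s)\le\chi(s)$.

Suppose $\eta\le1$. Each weight changes by at most $(e^\eta-1)w_j\le2\eta w_j$. The change in $w_i$ is at most the sum of the other changes, so the total is at most $4\eta\chi(s)$.

Suppose $\eta>1$. If some $j\ne i$ has $s_j\ge s_i-1$, then $\chi(s)\ge1/(1+e)$, and the trivial bound $2$ suffices. Otherwise $i$ is the unique leader of both $s$ and $s+u$. Comparing both weight vectors with $e_i$ bounds their distance by
$$2\big(1-w_i^1(s+u)\big)+2\big(1-w_i^1(s)\big)\le2(e+1)\chi(s)\le8\chi(s).$$

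Finally, convexity gives
$$\Phi_\eta(s_{t+1})-\Phi_\eta(s_t)\le\langle w_{t+1},U_t\rangle\le\langle w_t,U_t\rangle+\tfrac12\|w_{t+1}-w_t\|_1 .$$
Sum over $t$ and use $\max_js_j\le\Phi_\eta(s)\le\max_js_j+(\log m)/\eta$. ∎

**Proof of Theorem 5.1.** Let $I_t$ be the entropy increment of archive step $t$. Lemma B.1 gives $h(z_{t+1})\ge h(z_t)+I_t-D_t$. The density bound gives $h(z_0)\ge N\log\rho$. Gaussians maximize entropy at a given second moment, so $h(z_T)\le\frac N2\log(2\pi eR^2)\le N\log(5R)$. Therefore
$$\sum_{t<T}I_t\le B_T,\qquad\text{and hence}\qquad\sum_{t<T}\sqrt{I_t}\le\sqrt{TB_T}.$$
Sum Lemma B.2 over $t$ and apply Lemma B.3. ∎

### B.3 Proofs for Section 5.2

**Proof of Corollary 5.2.** All increments are bounded, so $R=O(T)$. For (i), combine (1), Lemma 4.1 and Theorem 5.1. Pinsker's inequality supplies $\|q_{t+1}-q_t\|_1\le\zeta_t/2$.

For (ii), use $\phi/\eta_1$ as the Generator's state. It then performs an archive step with rate $\eta_1$. Apply Theorem 5.1 once to the Archive and once to the Generator, starting each round at the Generator's turn in the second application. Only the Learner dissipates. ∎

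**Proof of Proposition 5.3.** Write $\tilde w_t=w^b(s_t)$ and
$$\beta_t=\Phi_b(s_{t+1})-\Phi_b(s_t)-\langle\tilde w_t,U_t\rangle .$$
Along the segment from $s_t$ to $s_{t+1}$, each weight is at least $e^{-1}$ times its initial value. Taylor's formula therefore gives
$$\beta_t\ge\frac b{4e}\sum_{i,j}\tilde w_{t,i}\tilde w_{t,j}(U_{t,i}-U_{t,j})^2 .$$
For $i\ne j$ the conditional second moment is at least $\sigma^2/2$, so $\mathbb E\beta_t\ge b\sigma^2\,\mathbb E\chi(s_t)/(8e)$.

For $t\ge\ell$, convexity gives
$$\Phi_b(s_t)-\Phi_b(s_{t-\ell})\le\ell\langle\tilde w_t,\mu_t\rangle+\Big\|\sum_{\tau=t-\ell}^{t-1}(U_\tau-\mu_t)\Big\|_\infty .$$
By Hoeffding's lemma for martingale differences, the last term has expectation at most $\sqrt{\ell\log(2m)}+\ell^2\Delta$. Sum over $\ell\le t<T$ and divide by $\ell$. The left side telescopes to $\Phi_b(s_T)-\Phi_b(s_0)+O(\ell)$, so
$$\sum_{t<T}\mathbb E\beta_t\le O(\ell)+T\Big(\sqrt{\log(2m)/\ell}+\ell\Delta\Big).$$
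Take $\ell=\lceil(\log(2m)/\Delta^2)^{1/3}\rceil$ and apply Lemma B.3. ∎

### B.4 Proofs for Section 5.3

**Proof of Theorem 5.4.** Each turn translates one block by a vector whose law depends only on the other blocks, so it has zero dissipation. Fix a player and start each round at its turn. The state at its first turn still has density at most $\rho^{-N}$, and all coordinates stay within $[-2T,2T]$. Theorem 5.1 applies with $R=2T$ and $D_t=0$.

For the equilibrium claim, define joint play in round $t$ as the product of the strategies held at the start of that round. A player's mean observation differs from its payoff vector at this profile by at most the sum of all players' movements in the round. Replacing observations by their conditional means changes a player's regret by $O(\sqrt{T\log N})$ in expectation, by Azuma's inequality. Hence $T$ times the largest gain from a fixed deviation is at most the largest regret, plus twice the total movement, plus these martingale errors. Lemma B.3 bounds each regret pathwise in terms of movement, so the expectation is $O(\sqrt{T\log T})$. ∎

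**Proof of Theorem 5.5.** Put $N=m+n$ and $z_t=(s_t,\phi_t)$.

**Step 1: the noiseless map does not dissipate.** Let
$$G(s,\phi)=\big(s+Aq(\phi),\ \phi-A^\top w(s)\big).$$
Work on the open set of full measure where each greedy player has a unique leader. There $G$ is $C^1$.

If two points have the same image, their differences satisfy $\Delta s=-A\Delta q$ and $\Delta\phi=A^\top\Delta w$. Hence
$$\langle\Delta s,\Delta w\rangle+\langle\Delta\phi,\Delta q\rangle=0 .$$
Each term is nonnegative and vanishes only if the corresponding strategies agree. At a finite rate it is a positive multiple of a symmetrized KL divergence, and at the greedy rate this follows from uniqueness of the leaders. So $\Delta w=0$ and $\Delta q=0$, and the points coincide. Thus $G$ is injective on this set.

The derivatives $W=\partial w$ and $W'=\partial q$ are positive semidefinite. A product of two such matrices has nonnegative eigenvalues, so
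$$\det\partial G=\det\big(\mathrm{Id}+(A^\top WA)W'\big)\ge1 .$$
By change of variables, $G$ has zero dissipation.

**Step 2: the general bound.** For $t\ge1$, put $h_t=h(z_t)$. The vector $z_1$ is uniform on a cube of side $2\varepsilon$, and $z_T$ lies in a cube of side $T$. Hence $h_T-h_1\le N\log(T/(2\varepsilon))$.

A round applies $G$, adds $\xi_t$, and adds $\xi'_t$. None of the three operations decreases entropy. The last two are archive steps with $\Lambda=16/\varepsilon$, and each has entropy increment at most $h_{t+1}-h_t$.

Apply Lemma B.2 at the point $s_t+Aq_t$. Then apply Lemma B.3 there, with $u=\xi_t$ and with $u=-Aq_t$. This gives
$$\mathbb E\|w_{t+1}-w_t\|_1\le368\Lambda\sqrt{h_{t+1}-h_t},$$
and the same holds for $q_t$.

The terms $w_t^\top Aq_t$ cancel in the sum of the two regrets. So $T\,\mathbb E\,\mathrm{Gap}_T$ is at most the expectation of that sum plus $\mathbb E\|\sum_t\xi_t\|_\infty+\mathbb E\|\sum_t\xi'_t\|_\infty$. Each player moves by at most $2$ in round zero. By Lemma B.3,
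$$T\,\mathbb E\,\mathrm{Gap}_T\le\frac C\varepsilon\sum_{t=1}^{T-1}\sqrt{h_{t+1}-h_t}+C\sqrt{T\log N}+\frac{\log m}\eta+\frac{\log n}{\eta'} . \tag{4}$$
Cauchy–Schwarz proves the first claim.

**Step 3: a unique equilibrium.** Constants may now depend on $A,\varepsilon,\eta,\eta'$. Put $x=\sqrt T\,\mathbb E\,\mathrm{Gap}_T$. The gap is a convex piecewise linear function on a polytope, and it vanishes only at the equilibrium $(w^*,q^*)$. It is therefore at least a positive constant times the distance to that point.

With $z^*=(Aq^*,-A^\top w^*)$, it follows that $\mathbb E\|z_T-Tz^*\|_1\le C\sqrt T(1+x)$. Product Laplace laws maximize entropy at a given first absolute moment, so
$$h_T\le\tfrac N2\log T+N\log(1+x)+C .$$
The entropy power inequality [22] states that $e^{2h(X+Y)/N}\ge e^{2h(X)/N}+e^{2h(Y)/N}$ for independent random vectors in $\mathbb R^N$ with finite entropies and second moments. Together with Step 1 it gives $h_t\ge\frac N2\log t+N\log(2\varepsilon)$.

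Split the sum in (4) into the blocks $T2^{-j-1}\le t<T2^{-j}$, for $j\ge0$. Block $j$ has at most $T2^{-j}$ terms. By the two entropy bounds, its increments total at most $C(1+j+\log(1+x))$. Cauchy–Schwarz within each block yields
$$x\le C+C\sum_{j\ge0}2^{-j/2}\sqrt{1+j+\log(1+x)}\le C'\sqrt{1+\log(1+x)} .$$
Hence $x$ is bounded independently of $T$. ∎

### B.5 Proofs for Section 7

**Proof of Theorem 7.1.** Extend the utility law to all $\theta$ by clipping $\theta$ to $[-1,1]$. The noise condition holds with $\sigma=3/4$ and $\nu=2$, and the dissipation is at most $2\alpha$. The movement in a round is $|y_{t+1}-y_t|\le\eta/2$. Theorem 5.1 now gives the upper bound.

For the lower bound, let $\langle\cdot\rangle$ denote the average of expectations over $t=1,\dots,T$. Error terms $o(1)$ refer to $T\to\infty$. Put
$$\varphi(x)=\tfrac2\eta\log\cosh\tfrac{\eta x}2,\qquad \xi_t=X_t+\tfrac{\theta_t}2,\qquad \beta_t=\varphi(x_{t+1})-\varphi(x_t)-y_tX_t .$$
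Then $\xi_t$ is a martingale difference, and $0\le\beta_t\le|y_{t+1}-y_t|$ by convexity. With $c_\alpha=(1-\alpha)/\alpha$, the Learner update gives $y_t-\theta_t=c_\alpha(\theta_t-\theta_{t-1})$.

**Step 1: energy balance.** The energy $\mathcal E_t=\varphi(x_t)+c_\alpha\theta_{t-1}^2/4$ satisfies
$$\mathcal E_{t+1}-\mathcal E_t=y_t\xi_t+\beta_t-d_t,\qquad d_t=\tfrac12\theta_t^2+\tfrac{c_\alpha}4(\theta_t-\theta_{t-1})^2\in[0,1].$$
Its increments have magnitude at most $3$. Telescoping the nonnegative sequences $\mathcal E_t$ and $\varphi(x_t)$ gives
$$\langle d_t\rangle\le\langle\beta_t\rangle+o(1),\qquad \tfrac12\langle\theta_ty_t\rangle\le\langle\beta_t\rangle+o(1). \tag{5}$$

**Step 2: the mean energy.** The process $Z_t=x_t-c_\alpha\theta_{t-1}/2$ has increments $\xi_t-y_t/2$. Since $c_\alpha\theta_{t-1}=\theta_t/\alpha-y_t$,
$$\mathbb E[Z_{t+1}^2-Z_t^2\mid\text{past}]\le-Z_ty_t+\tfrac54\le-x_ty_t+\frac{\theta_ty_t}{2\alpha}+\tfrac54 .$$
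We have $x_ty_t\ge\varphi(x_t)\ge0$. One consequence is $\mathbb EZ_T^2=O(T)$, and hence $\mathbb E\mathcal E_T=o(T)$. Another, using (5), is $\langle\varphi(x_t)\rangle\le\langle\beta_t\rangle/\alpha+\frac54+o(1)$. By (5) again, for large $T$,
$$\langle\mathcal E_t\rangle\le R_0:=2\langle\beta_t\rangle/\alpha+2 .$$

**Step 3: two cases.** When $|x_t|<3/\eta$, the movement is at least $\frac\eta2\operatorname{sech}^2(2)\ge\eta/30$. If this event has average probability at least $\frac12$, the mean movement is at least $\eta/60$.

Otherwise, by Markov's inequality, the event $\{|x_t|\ge3/\eta,\ \mathcal E_t\le4R_0\}$ has average probability at least $\frac14$. On it, the conditional variance of the energy increment is at least
$$\tfrac3{16}\big(\varphi(x_t+1)-\varphi(x_t-1)\big)^2\ge\tfrac3{16}(2\tanh1)^2\ge0.4 .$$
Let $R_1=4R_0+3$, and define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(u)=\min\{u/R_1,1\}$. Then
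$$\psi(\mathcal E_{t+1})-\psi(\mathcal E_t)\ge\psi'(\mathcal E_t)(\mathcal E_{t+1}-\mathcal E_t)+\mathbf 1\{\mathcal E_t\le4R_0\}\frac{(\mathcal E_{t+1}-\mathcal E_t)^2}{2R_1}.$$
The first term on the right has conditional mean at least $-d_t$. Averaging, and using $0\le\psi(u)\le u$, gives $\langle d_t\rangle\ge1/(20R_1)-o(1)$. Either $\langle\beta_t\rangle\ge\sqrt\alpha$, or $R_1\le19/\sqrt\alpha$ and (5) gives $\langle\beta_t\rangle\ge\sqrt\alpha/380-o(1)$. This proves the lower bound.

Finally, Theorem 5.1 and (5) give $\langle1-y_t^2\rangle\le C\sqrt\alpha/\eta+o(1)$ and $\langle\theta_t^2\rangle\le C\sqrt\alpha+o(1)$. The Learner's gradient is $\theta_{t-1}-y_t$, so the last claim follows. ∎

**Proof of Theorem 7.2.** Let $x_t$ be the target's gap, which is almost surely never zero. Epoch $k$ consists of the rounds $k\ell\le t<(k+1)\ell$. By construction, in each epoch $k\ge1$ the target's increment has mean $-\operatorname{sign}(x_t)/2$ until the sign first changes, and mean zero afterwards. Let $\tau_k$ count the rounds with nonzero mean in epoch $k$. Steps have size one, so $\tau_k\ge\min\{|x_{k\ell}|,\ell\}$.

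The target earns $-\frac14$ in expectation in each such round, and zero in the others. The two actions' utilities sum to zero, so the better action has nonnegative total utility. Thus $\mathbb E\,\mathrm{Reg}_T\ge\frac14\sum_k\mathbb E\tau_k$.

Let $S_k$ be the sum of the centered increments in epoch $k$. Then $\mathbb ES_k^2\ge3\ell/4$, and $\mathbb ES_k^4=O(\ell^2)$ by Azuma's inequality. By the Paley–Zygmund inequality, $|S_k|\ge\sqrt\ell/2$ with probability at least an absolute constant. Since
$$|S_k|\le|x_{k\ell}|+|x_{(k+1)\ell}|+\tau_k/2,$$
this event implies $\tau_k+\tau_{k+1}\ge\sqrt\ell/6$ for $1\le k<J$. Summing gives $\mathbb E\,\mathrm{Reg}_T=\Omega(J\sqrt\ell)=\Omega(\sqrt{NT})$. ∎

**Proof of Theorem 7.3.** Let $x_i$ be $\eta/2$ times player $i$'s gap, so that $y_i=\tanh x_i$. The noiseless update is $x_i'=x_i+f(y_{-i})$. It exchanges the points $a\mathbf 1$ and $-a\mathbf 1$.

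At these points the Jacobian has unit diagonal and off-diagonal entries $\frac13P'(\pm\frac12)\cdot\frac34$. The two Jacobians are therefore $\mathbf 1\mathbf 1^\top$ and $(4\,\mathrm{Id}-\mathbf 1\mathbf 1^\top)/3$, and their product is zero. The second iterate thus maps every sufficiently small ball around $a\mathbf 1$ into the concentric ball of half the radius. By uniform continuity, such a ball remains invariant under two noisy steps when the noise is small enough.

Starting in that ball, each $y_i$ alternates between neighborhoods of $\frac12$ and $-\frac12$, so movement is linear. Each player earns approximately $y_if(y_{-i})/\eta\approx-a/\eta$ per round, and at most $-a/(2\eta)$ if the ball and the noise are small. Its better fixed action has nonnegative total utility, so regret is linear as well. ∎
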